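\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}

\title{Borda Manipulation by Two Voters with Few Distinct Scores:\\
Nearly Tight Bounds under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether two voters can manipulate a Borda election is known to be NP-hard. We strengthen this to a lower bound on running time. Suppose there are $m$ candidates, and the other voters leave them with at most $k$ distinct scores. Assuming the Exponential Time Hypothesis, we prove that the problem needs time $m^{\Omega(k/(\log k+\log\log m))}$, even with just three other voters. This holds for every regularly growing bound $k$ between $\omega(\log\log m)$ and $m^{1/2-\varepsilon}$. A randomized algorithm with running time $(1+m/k)^k m^{O(1)}$ matches the exponent up to the factor $O(\log k+\log\log m)$. Under the same hypothesis, the general problem cannot be solved in time $2^{O(m^{1/2-\varepsilon})}$, and slightly more than $\log\log m$ distinct scores are enough to rule out polynomial time.
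\end{abstract}

\section{Introduction}

Voters can sometimes gain by reporting false preferences, and one hope is that a useful false report is too expensive to compute \cite{btt}. For the Borda rule, a single manipulator has an easy task. Two manipulators face an NP-complete problem, as was shown by Davies, Katsirelos, Narodytska and Walsh \cite{dknw} and independently by Betzler, Niedermeier and Woeginger \cite{bnw}. The latter proof needs only three non-manipulators. On the algorithmic side, two manipulators can solve their problem in time $2^{O(m)}$ for $m$ candidates \cite{yg}. There are also approximation methods that use one extra manipulator \cite{zpr} or give up part of the winning margin \cite{khh}.

NP-hardness says little about how much time is needed, or about how complicated an election must be before it becomes hard. Both proofs rely on a result of Yu, Hoogeveen and Lenstra \cite{yhl}, which goes back to 3-Partition through a polynomial increase in size. We know of no earlier work that gives a running time lower bound with an explicit exponent for this problem.

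We measure an election by $m$ and by the number $k$ of distinct scores that the candidates hold before the manipulators vote. Our main contribution is a reduction from 3-SAT that trades one of these quantities against the other. It implies NP-hardness with two manipulators and three non-manipulators. Under the Exponential Time Hypothesis (ETH), it also gives the lower bound
\[
m^{\Omega(k/(\log k+\log\log m))}
\]
for each regularly growing bound $k$ from $\omega(\log\log m)$ to $m^{1/2-\varepsilon}$. Note that the base is $m$. A bound of the form $2^{\Omega(k)}$ would be vacuous for $k\le\log m$. We complement the lower bound with a randomized $m^{O(k)}$ algorithm. In terms of $m$ alone, our lower bound is $2^{m^{1/2-o(1)}}$, which does not meet the upper bound $2^{O(m)}$.

The reduction passes through bin packing, as does that of \cite{yhl}. The closest work on packing is by Jansen, Ohnesorge and Pirotton \cite{jop}. They encode a formula with logarithmically many item sizes by merging the equations of a small integer program, and we follow this general plan. Their numbers are written in binary and may be long. Ours become numbers of candidates, so they must have far fewer bits than the formula has clauses. To achieve this we combine three known tools. The first is routing networks \cite{benes,waksman}, long used to give formulas a regular structure \cite{ps}. The second is Behrend's construction \cite{behrend}. Sets without averages have been used in lower bounds for packing and subset sum \cite{jkms,abhs}. The third is the fact that the binary expansion is the shortest way to write a number as a sum of powers of two, which is familiar from reductions to subset sum \cite{cygan}. For lower bounds on packing in terms of the number of bins, see \cite{jkms,bdw}.

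\section{Background}

We write $[n]=\{0,\ldots,n-1\}$, and take logarithms to base 2. A Borda vote gives the scores in $[m]$ to the $m$ candidates, one each. The largest total wins. As in \cite{dknw}, votes are unweighted and ties are broken in favour of the manipulators. An \emph{election} consists of the votes of the non-manipulators and a preferred candidate $d$. The \emph{manipulation problem} asks whether two further votes can make $d$ win. Three is the least number of non-manipulators for which it can be hard, since the manipulators can cancel up to two votes by reversing them.

Let $s(i)$ be the score of candidate $i$ from the non-manipulators. The \emph{number of distinct scores} is the number of values taken by $s$. Moving $d$ to the top of a vote never harms $d$. The manipulators therefore succeed exactly when they can rank $d$ first and give each rival $i$ at most its \emph{gap} $s(d)+2(m-1)-s(i)$.

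We use two intermediate problems.

\begin{definition}[Permutation Sum]
Given integers $g_1,\ldots,g_U$ between $0$ and $2U-2$ with sum $U(U-1)$, are there bijections $\sigma,\pi:\{1,\ldots,U\}\to[U]$ with $\sigma(i)+\pi(i)=g_i$ for all $i$?
\end{definition}

\begin{definition}[Exact Packing]
Given positive integers $B$ and $W$, and items with integer sizes between $1$ and $W$ that sum to $BW$, can the items be split into $B$ bins, each of total size $W$?
\end{definition}

By the sparsification lemma \cite{ipz}, ETH implies that there is an $\eta>0$ such that 3-SAT with $N$ clauses cannot be decided in time $O(2^{\eta N})$. This is the only form of ETH that we use. Our reductions are deterministic, so the lower bounds also apply to randomized algorithms if we assume the randomized version of ETH.

\section{Complexity of manipulation}

Our main theorem has a parameter $w$. Raising $w$ increases the number of candidates and decreases the number of distinct scores.

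\begin{theorem}\label{t:main}
There are a constant $C$ and a deterministic algorithm with the following property. The input is a 3-CNF formula with $N\ge2$ clauses, an integer $w$ with $1\le w\le N$, and an integer
\[
m\ge N^2\,2^{C(w+\sqrt{w\log N})}.
\]
In time polynomial in $m$, the algorithm outputs an election with $m$ candidates, three non-manipulators, and at most $C(N/w)\log N$ distinct scores. Two manipulators can make $d$ win this election iff the formula is satisfiable.
\end{theorem}
\myproof
Lemma~\ref{l:packing}, proved below, turns the formula into an equivalent Exact Packing instance with $O((N/w)\log N)$ distinct sizes, $B=O(N\log N)$ and $W\le N2^{O(w+\sqrt{w\log N})}$. Put $U=B(W+1)$. We make a list $\Delta_1,\ldots,\Delta_U$ that contains $Ba$ for each item of size $a$, then $B$ copies of $-BW$, and then zeros. There is room for these entries, as there are at most $BW$ items.

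The list sums to zero and $|\Delta_i|\le U-1$. Hence the numbers $g_i=U-1-\Delta_i$ form a Permutation Sum instance. By considering the map $\sigma(i)\mapsto U-1-\pi(i)$, we see that it has a solution iff some permutation $\psi$ of $[U]$ has the $\Delta_i$ as its multiset of displacements $\psi(x)-x$. We claim that a packing exists iff such a $\psi$ does.

($\Rightarrow$) Number the bins by $r\in[B]$. If bin $r$ holds sizes $a_1,a_2,\ldots$, we give $\psi$ the cycle
\[
r\to r+Ba_1\to r+B(a_1+a_2)\to\cdots\to r+BW\to r .
\]
These cycles lie in different residue classes modulo $B$. All other points are fixed.

($\Leftarrow$) A displacement of $-BW$ must take $r+BW$ to $r$ for some $r\in[B]$. All $B$ of these moves therefore occur. They lie in different cycles, because $\psi$ preserves residues modulo $B$. The displacements on a cycle sum to zero. So each positive displacement lies on one of these $B$ cycles, and those on any one cycle sum to $BW$. This gives a packing.

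Finally, Lemma~\ref{l:votes} in the Appendix turns the Permutation Sum instance into an equivalent election with three non-manipulators and any number $m\ge11U$ of candidates. It increases the number of distinct values by at most a constant factor. The theorem follows for a large enough $C$.
\myqed

With $w=1$ this is a polynomial time reduction, so we recover the NP-hardness results of \cite{dknw,bnw}. Other values of $w$ give our lower bound. Call a function $\kappa$ with positive integer values \emph{regular} if $\kappa(m)$ can be computed in time polynomial in $m$, and $\kappa(2m)\le2\kappa(m)$ for all large $m$.

\begin{theorem}\label{t:eth}
Assume ETH. For every $\varepsilon\in(0,1/2)$ there is a $c>0$ with the following property. Let $\kappa$ be regular, with $\kappa(m)=\omega(\log\log m)$ and $\kappa(m)=O(m^{1/2-\varepsilon})$. Then the manipulation problem for elections with three non-manipulators and at most $\kappa(m)$ distinct scores cannot be decided in time
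\[
O\bigl(m^{\,c\,\kappa(m)/(\log\kappa(m)+\log\log m)}\bigr).
\]
\end{theorem}
\myproof
Let $S(m)=\kappa(m)\log m$ and $F(m)=S(m)/\log S(m)$. The stated time is $O(2^{cF(m)})$. Our assumptions give $F(m)/\log m\to\infty$. For large $m$ they also give $S(2m)\le4S(m)$, and hence $F(2m)\le4F(m)$. Choose $\alpha>0$ with $C(\alpha+\sqrt\alpha)\le\varepsilon$, and an integer $A\ge2C/\alpha$.

Take a formula with $N$ clauses, where $N$ is large. Let $m$ be the least power of two, above a large fixed constant, with $F(m)\ge AN$. Then $F(m)\le4AN$, and so $\log m=o(N)$. Put $w=\lfloor\alpha\log m\rfloor$, which lies between $1$ and $N$. As $N\le S(m)=O(m^{1/2-\varepsilon}\log m)$, we have
\[
N^2\,2^{C(w+\sqrt{w\log N})}\le N^2m^{\varepsilon}\le m .
\]
Theorem~\ref{t:main} thus applies. The number of distinct scores is at most
\[
\frac{CN\log N}{w}\le\frac{2C\,F(m)\log S(m)}{A\alpha\log m}\le\kappa(m).
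\]
Finding $m$ and building the election takes time $m^{O(1)}=2^{o(N)}$. An algorithm as in the statement would then decide the formula in time $O(2^{4cAN})$. This contradicts ETH if $4cA<\eta$.
\myqed

\begin{corollary}\label{c:eth}
Assume ETH. Even with three non-manipulators, the manipulation problem cannot be decided:
\begin{enumerate}
\item[(a)] in time $2^{O(m^{1/2-\varepsilon})}$, for any $\varepsilon>0$;
\item[(b)] in polynomial time on elections with at most $\kappa(m)$ distinct scores, for any $\kappa$ as in Theorem~\ref{t:eth};
\item[(c)] in time $2^{2^{o(k)}}m^{O(1)}$, where $k$ is the number of distinct scores.
\end{enumerate}
\end{corollary}
\myproof
For (a), apply Theorem~\ref{t:main} with $w=1$ and $m=N^{2+o(1)}$. For (b), the exponent in Theorem~\ref{t:eth} tends to infinity. For (c), take $w=\lceil\alpha N\rceil$ for a small constant $\alpha>0$. Then $k=O(\log N)$, and we can take $m=2^{(C\alpha+o(1))N}$. The formula would be decided in time $2^{N^{o(1)}}m^{O(1)}$, which is $O(2^{\eta N})$ if $\alpha$ is small enough.
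\myqed

The next two sections construct the packing instance.

\section{Matchings on tracks}

We first express the formula as a three-dimensional matching problem whose triples follow a few rules. A \emph{track} is a named subset of $[n]$, and belongs to one of the classes 1, 2 and 3. An \emph{element} is a pair $(A,x)$, where $A$ is a track and $x\in A$. A \emph{rule} consists of tracks $A_1,A_2,A_3$, one from each class, and integer \emph{shifts} $z_1,z_2,z_3$ with $z_3=0$. We require that $x+z_i\in A_i$ for all $x\in A_3$. The rule generates the triples
\[
\{(A_1,x+z_1),\ (A_2,x+z_2),\ (A_3,x)\},\qquad x\in A_3 .
\]
A \emph{perfect matching} is a set of generated triples that covers each element exactly once.

We need the routing theorem of Bene\v{s} \cite{benes,waksman}. Let $n\ge2$ be a power of two and let $\lambda=2\log n-1$. For any permutation $\theta$ of $[n]$, one can find in polynomial time bit positions $t_1,\ldots,t_\lambda$ and permutations $\theta_1,\ldots,\theta_\lambda$ with $\theta=\theta_\lambda\circ\cdots\circ\theta_1$, such that $x$ and $\theta_\ell(x)$ always agree outside bit $t_\ell$.

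\begin{lemma}\label{l:tracks}
Given a 3-CNF formula with $N$ clauses, let $n$ be the power of two with $24N\le n<48N$. In polynomial time we can construct $O(\log n)$ tracks and rules such that:
\begin{enumerate}
\item[(i)] a perfect matching exists iff the formula is satisfiable;
\item[(ii)] the three classes have equally many elements, and each element is in some triple;
\item[(iii)] each track occurs in the rules with at most six different shifts;
\item[(iv)] in each rule, each shift $z_i$ is either a multiple of $n/4$, or has the form $\pm2^t$ where adding $z_i$ changes only bit $t$ of every $x\in A_3$.
\end{enumerate}
\end{lemma}
\myproof
We start by replacing the clauses with \emph{constraints}. A constraint is a list of four variables, possibly with repeats, of which exactly two entries must be true. For each variable $v$ we add a variable $\bar v$ and the constraint $(v,v,\bar v,\bar v)$, so that literals become variables. We add one global variable $o$. For each clause $a\vee b\vee c$ we add new variables $v,\bar v,u,u'$ and the constraints
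\[
(v,v,\bar v,\bar v),\qquad(a,b,v,u),\qquad(\bar v,c,o,u').
\]
The complement of a solution is a solution, so we may take $o$ to be false. Suitable values of $u$ and $u'$ exist iff neither $(a,b,v)$ nor $(\bar v,c,o)$ has three equal values. Some value of $v$ achieves this iff one of $a,b,c$ is true.

There are at most $6N$ constraints, and we repeat some to obtain exactly $n/4$. We number the four entries of constraint $y\in[n/4]$ by $y+tn/4$ for $t\in[4]$. Let $\theta$ be a permutation of $[n]$ with one cycle for each variable, running through the entries where that variable occurs. Decompose $\theta$ by the routing theorem. The tracks are:
\begin{itemize}
\item $V_{c,\ell}=[n]$ for $c\in[2]$ and $0\le\ell\le\lambda$, in class 1 for even $\ell$ and class 2 for odd $\ell$;
\item $E_{\ell,\beta}=\{x:\theta_\ell(x)=x+\beta2^{t_\ell}\}$ for $1\le\ell\le\lambda$ and $\beta\in\{-1,0,1\}$, in class 3;
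\item $Y_{c,u}=[n/4]$ for $c,u\in[2]$, in class 3.
\end{itemize}
For each $c,\ell,\beta$ there is a rule that uses $V_{c,\ell-1}$ with shift $0$, $V_{c,\ell}$ with shift $\beta2^{t_\ell}$, and $E_{\ell,\beta}$. For each $c,u$ and $t\in[4]$ there is a rule that uses $V_{c,0}$ and $V_{c,\lambda}$, both with shift $tn/4$, and $Y_{c,u}$. Each class has $(\lambda+1)n$ elements, and (ii)--(iv) can be read off.

To prove (i), consider the graph $G$ on the pairs $(\ell,x)$ with $0\le\ell\le\lambda$ and $x\in[n]$. It has \emph{routing edges} from $(\ell-1,x)$ to $(\ell,\theta_\ell(x))$, and a \emph{closing edge} from $(\lambda,x)$ to $(0,x)$ for each entry $x$. This graph is a disjoint union of cycles, one for each variable. Along a cycle, every $(\lambda+1)$st edge is a closing edge, and $\lambda+1$ is even. Each cycle thus has two perfect matchings. One contains all its closing edges and the other contains none. We identify these with the values true and false.

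Every triple consists of an edge in copy $c=0$ or $c=1$ of $G$ together with an element of class 3. A perfect matching of triples therefore gives a perfect matching of copy 0, and so a truth assignment. The chosen closing edges of constraint $y$ in this copy must cover $(Y_{0,0},y)$ and $(Y_{0,1},y)$ once each. Hence exactly two entries of the constraint are true.

Conversely, given a solution, we use it in copy 0 and use its complement in copy 1. Each routing edge is then chosen in exactly one copy, which covers its element of class 3. In each copy, each constraint has two chosen closing edges, and we give them the two elements $(Y_{c,u},y)$.
\myqed

\section{Packing with few sizes}

We cut each track into pieces of length $w$, and store each piece as a single number: the number of copies of one item. An element of the piece corresponds to a binary digit of this number. A bin selects the element by taking the matching power of two of these copies.

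Two simple lemmas keep the capacity small. The first merges many equations into one.

\begin{lemma}\label{l:merge}
Suppose items carry vectors of nonnegative integers whose sum is $B(c_1,\ldots,c_D)$. Let $\omega_t=\prod_{t'<t}(c_{t'}+1)$, give an item with vector $v$ the size $\sum_tv_t\omega_t$, and let $W=\sum_tc_t\omega_t=\prod_t(c_t+1)-1$. In a partition of the items into $B$ bins, all bins have total size $W$ iff all bins have vector sum $(c_1,\ldots,c_D)$.
\end{lemma}
\myproof
The ``if'' direction is clear. For the other, we use downward induction on $t$. Suppose all bins are correct in the coordinates above $t$. The remaining coordinates contribute $\sum_{t'\le t}c_{t'}\omega_{t'}<(c_t+1)\omega_t$ to the size of each bin. So coordinate $t$ is at most $c_t$ in each bin. Its total is $Bc_t$, so it equals $c_t$ in each bin.
\myqed

The second is a colouring form of Behrend's construction \cite{behrend}. It lets a single equation check that many numbers are equal.

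\begin{lemma}\label{l:colour}
For integers $K,a\ge2$, we can compute in time polynomial in $K$ and $a$ a colouring $\chi$ of $[K]$ with $2^{O(\log a+\sqrt{\log a\log K})}$ colours and the following property. If $q,q_1,\ldots,q_a$ have the same colour and $q_1+\cdots+q_a=aq$, then every $q_i$ equals $q$.
\end{lemma}
\myproof
Let $D=\lceil\sqrt{\log K/\log a}\,\rceil$, $M=\lceil K^{1/D}\rceil$ and $L=aM$. Write $\vec q$ for the vector of the $D$ digits of $q$ in base $L$. The colour of $q$ records $\|\vec q\|^2$, and $\lfloor x/M\rfloor$ for each digit $x$ in turn. There are at most $a^DDL^2$ colours, which is within the stated bound.

Under the hypothesis, each coordinate of $\sum_i(\vec q_i-\vec q)$ has absolute value less than $aM=L$. Since $\sum_i(q_i-q)=0$, the least significant nonzero coordinate would be divisible by $L$. So all coordinates are zero. As the norms are equal, we get $\sum_i\|\vec q_i-\vec q\|^2=2a\|\vec q\|^2-2\,\vec q\cdot\sum_i\vec q_i=0$.
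\myqed

\begin{lemma}\label{l:packing}
Given a 3-CNF formula with $N\ge2$ clauses and an integer $1\le w\le N$, we can construct an Exact Packing instance that is solvable iff the formula is satisfiable. It has $O((N/w)\log N)$ distinct sizes, $B=O(N\log N)$ and $W\le N2^{O(w+\sqrt{w\log N})}$. The construction takes time polynomial in $N$ and $2^w$.
\end{lemma}
\myproof
Apply Lemma~\ref{l:tracks}. Let $B=O(n\log n)$ be the number of triples, and let $R\le B$ be the number of elements in each class. Rounding $w$ down, we may assume that $w=2^h$. Then $w$ divides $n/4$. Put
\[
K=n/w,\qquad Q=2^w,\qquad \Lambda=w+\sqrt{w\log n},\qquad M_l=2^{2^l}\quad(0\le l\le h).
\]
In particular $M_0=2$ and $M_h=Q$.

\paragraph{Words and tags.}
A \emph{word} is a pair $e=(A,p)$ of a track $A$ and an \emph{address} $p=p(e)\in[K]$. It has the class of $A$. For $j\in[w]$, an element $(A,pw+j)$ is said to lie in this word at \emph{offset} $j$.

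Consider a shift $z_i$ of a rule. If $w$ divides $z_i$, put $(\delta_i,\tau_i)=(z_i/w,0)$. Otherwise put $(\delta_i,\tau_i)=(0,z_i)$. In the second case, by (iv), the shift changes only one of the lowest $h$ bits. So $|\tau_i|<w$ in both cases. Moreover, if the third element of a triple of this rule has address $q$ and offset $j$, then its $i$th element has address $q+\delta_i$ and offset $j+\tau_i$.

Take $\chi$ from Lemma~\ref{l:colour} with $a=3Q$, and give all integers outside $[K]$ one extra colour. The \emph{tag} of a word $(A,p)$ records the track $A$, and the colour $\chi(p-\delta)$ for each value $\delta$ with which $A$ occurs in a rule. By (iii), it records at most six colours. The number $\Gamma$ of tags is therefore $2^{O(\Lambda)}$. We number the tags from $1$ to $\Gamma$, and write $\gamma(e)$ for the number of the tag of $e$.

\paragraph{Item types.}
The items have the following types.
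\begin{itemize}
\item There is a \emph{header} $H_{\rho,q}$ for each rule $\rho$ and each address $q$ of an element of its third track. This header \emph{names} the three words $e_i=(A_i,q+\delta_i)$ and the numbers $\tau_i$ of the rule.
\item There are a \emph{token} $T_e$ and a \emph{pad} $P_e$ for each word $e$.
\item There are two \emph{switches} $f$ and $\bar f$.
\item Each class has its own \emph{helpers}: $b_l,\bar b_l,u_l,v_l,r_l,\bar r_l$ for $0\le l<h$, and $y_l$ for $0\le l\le h$. Where needed, a superscript shows the class.
\end{itemize}
The number of types is $O(K\log n+h)=O((N/w)\log N)$.

\paragraph{Equations.}
We now let the name of a type also denote the number of its copies in a bin. Each bin is to satisfy
\begin{equation}\label{e:one}
\sum_{\rho,q}H_{\rho,q}=1,\qquad f+\bar f=1 .
\end{equation}
Below, $e_i$ and $\tau_i$ are those named by the one header in the bin. For each class $i$ we impose the following equations, using the helpers of that class and summing over the words of that class:
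\begin{gather}
f+y_0=2,\label{e:switch}\\
\left.\begin{gathered}
b_l+\bar b_l=1,\qquad u_l+M_lb_l+r_l=M_l,\qquad v_l+M_l\bar b_l+\bar r_l=M_l,\\
u_l+v_l+y_l=M_l,\qquad u_l+M_lv_l+y_{l+1}=M_{l+1}
\end{gathered}\right\}\quad(0\le l<h),\label{e:power}\\
\sum_eT_e+y_h=Q,\qquad\sum_e(T_e+P_e)=Q,\label{e:count}\\
\sum_e\gamma(e)(T_e+P_e)=Q\gamma(e_i),\qquad\sum_e\gamma(e)^2(T_e+P_e)=Q\gamma(e_i)^2.\label{e:tag}
\end{gather}
The last equations connect the classes:
\begin{gather}
\sum_{l<h}2^l\bigl(b_l^{(i)}+\bar b_l^{(3)}\bigr)=w-1+\tau_i\qquad(i=1,2),\label{e:offset}\\
\sum_{\text{all words }e}p(e)(T_e+P_e)=Q\bigl(p(e_1)+p(e_2)+p(e_3)\bigr).\label{e:address}
\end{gather}
The right sides in (\ref{e:tag})--(\ref{e:address}) depend on the header. They are bounded by $Q\Gamma$, $Q\Gamma^2$, $2w$ and $3QK$ respectively. We replace each by its bound. To compensate, we add each header to the left side, with coefficient equal to the bound minus the right side for that header. Given (\ref{e:one}), the new equations are equivalent to the old ones.

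All right sides are now constants, and every coefficient lies between zero and the right side of its equation. We give each type its vector of coefficients, which is nonzero. We then define the sizes and $W$ as in Lemma~\ref{l:merge}, with the right sides as the $c_t$. Every size is between $1$ and $W$.

We bound $W+1=\prod_t(c_t+1)$ as follows. Equations (\ref{e:one})--(\ref{e:count}) and (\ref{e:offset}) contribute a factor $2^{O(w)}$, because $\sum_{l\le h}\log M_l<2w$. Equations (\ref{e:tag}) contribute $2^{O(\Lambda)}$. The single equation (\ref{e:address}) contributes $3QK+1$. Hence $W\le K2^{O(\Lambda)}$, as required.

\paragraph{Powers of two.}
Consider a solution of (\ref{e:one})--(\ref{e:count}) for one class, and put $x_l=M_l-y_l$. Then $x_0=f$ and $x_l=u_l+v_l$ for $l<h$. If $b_l=0$, then $v_l=0$ and $x_{l+1}=x_l$. If $b_l=1$, then $u_l=0$ and $x_{l+1}=M_lx_l$. The number of tokens of this class in the bin is therefore
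\begin{equation}\label{e:tokens}
x_h=f2^j,\qquad\text{where } j=\sum_{l<h}2^lb_l .
\end{equation}
Conversely, any $f\in[2]$ and $j\in[w]$ determine the numbers of all helpers through (\ref{e:switch}) and (\ref{e:power}). These numbers are nonnegative, since $x_l\le M_0\cdots M_{l-1}<M_l$.

For an element at offset $j$ of a word $e$, its \emph{kit in state $f$} consists of these helpers, $f2^j$ tokens $T_e$, and $Q-f2^j$ pads $P_e$.

\paragraph{Supply.}
The instance contains the following items.
\begin{itemize}
\item For each triple, there is one header $H_{\rho,q}$, where $\rho$ is its rule and $q$ is the address of its third element.
\item There are $R$ switches $f$ and $B-R$ switches $\bar f$.
\item For each element, if it lies in $t\ge1$ triples, there is one kit in state 1 and there are $t-1$ kits in state 0.
\end{itemize}
We check the hypothesis of Lemma~\ref{l:merge}. Make one bin for each triple. Give it its header, any one switch, and one kit for each of its elements, paying no attention to states. This uses all the items, and each bin satisfies all equations except perhaps (\ref{e:switch}). For each class, the left side of (\ref{e:switch}) sums over the bins to $R+(2B-R)=2B$. So the hypothesis holds, and the sizes sum to $BW$. It remains to show that a perfect matching exists iff the items can be split into $B$ bins that satisfy all the equations.

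\medskip
($\Rightarrow$) Form the bins as just described. If a triple is in the matching, give its bin the switch $f$ and three kits in state 1. Otherwise give it $\bar f$ and three kits in state 0. This uses exactly the supply, and (\ref{e:switch}) now holds as well.

($\Leftarrow$) Consider a bin with header $H_{\rho,q}$. For each class $i$, equations (\ref{e:count}) and (\ref{e:tag}) give
\[
\sum_e\bigl(\gamma(e)-\gamma(e_i)\bigr)^2(T_e+P_e)=0 .
\]
Each of the $Q$ tokens and pads of class $i$ in the bin thus comes from a word with the same tag as $e_i$. Such a word is on track $A_i$, and its address $p$ satisfies $\chi(p-\delta_i)=\chi(q)$. Over the three classes, we obtain $3Q$ numbers $p-\delta_i$ with the colour of $q$. They all lie in $[K]$, and by (\ref{e:address}) they sum to $3Qq$. By Lemma~\ref{l:colour}, they all equal $q$. So the bin contains tokens and pads only from the three words that its header names.

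Exactly $R$ bins have $f=1$, and we call these \emph{active}. By (\ref{e:tokens}), the other bins contain no tokens, and an active bin contains $2^{j_i}$ tokens of $e_i$ for some $j_i\in[w]$. By (\ref{e:offset}), we have $j_i=j_3+\tau_i$.

Let $J_e$ be the set of offsets of the elements in a word $e$. The supply of $T_e$ is $\sum_{j\in J_e}2^j$, and the active bins split this number into powers of two. Any such splitting has at least $|J_e|$ parts, with equality only for the binary expansion. Indeed, repeatedly merging two equal parts lowers the number of parts and ends in the binary expansion. Over all words of one class there are exactly $R=\sum_e|J_e|$ parts, one from each active bin. So every word is split according to its binary expansion.

It follows that each active bin selects an existing element in each class, at offset $j_i$ of $e_i$, and that each element is selected exactly once. If the third element selected by a bin is $(A_3,x)$ with $x=qw+j_3$, then its $i$th element has position $(q+\delta_i)w+j_3+\tau_i=x+z_i$. These elements form a triple of the rule $\rho$. The active bins therefore give a perfect matching.
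\myqed

\section{An exact method}

We now show that the exponent in Theorem~\ref{t:eth} is close to the best possible for randomized algorithms. The method is a direct adaptation of the determinant techniques for exact matching \cite{mvv} and three-dimensional matching \cite{bjorklund}.

\begin{theorem}\label{t:alg}
Given the scores of an election with $m$ candidates and $k$ distinct scores, the manipulation problem can be decided with one-sided error in time $(1+m/k)^km^{O(1)}$ and polynomial space, in addition to the cost of computing the gaps.
\end{theorem}
\myproof
Let $r=m-1\ge1$. Suppose that $n_j\ge0$ rivals have gap $g_j$, for $j=1,\ldots,k$, so that $\sum_jn_j=r$. Define an $r$ by $r$ matrix in the variables $y_j$ and $z_{abj}$ by
\[
X(y)_{ab}=\sum_{j:\ a+b\le g_j}z_{abj}\,y_j\qquad(a,b\in[r]).
\]
Let $P(z)$ be the coefficient of $\prod_jy_j^{n_j}$ in $\det X(y)$. A term of $P$ pairs each score $a$ of the first manipulator with a different score $b$ of the second. It also assigns each pair to a gap $g_j\ge a+b$, using each index $j$ exactly $n_j$ times. Different choices give different monomials. So $P\ne0$ iff a manipulation exists.

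The determinant is homogeneous of degree $r$ in $y$. In each of its other monomials, some $y_j$ thus has exponent less than $n_j$. Taking the $n_j$th finite difference in every $y_j$ removes all these monomials, and gives
\[
P(z)\prod_jn_j!=\sum_{t_1=0}^{n_1}\cdots\sum_{t_k=0}^{n_k}\det X(t_1,\ldots,t_k)\prod_j(-1)^{n_j-t_j}\binom{n_j}{t_j}.
\]
We choose the $z_{abj}$ independently and uniformly from $[3r]$, evaluate this sum over the integers, and accept if it is nonzero. As $P$ has degree at most $r$, the Schwartz--Zippel lemma shows that a nonzero $P$ vanishes with probability at most $1/3$. The sum has $\prod_j(n_j+1)\le(1+m/k)^k$ terms, and each takes time polynomial in $m$.
\myqed

Assume the randomized version of ETH, and consider a regular bound $k$ on the number of distinct scores with $\log m\le k\le m^{1/2-\varepsilon}$. By Theorems~\ref{t:eth} and~\ref{t:alg}, the best exponent of $m$ for a randomized algorithm lies between $\Omega(k/\log k)$ and $O(k)$.

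\section{Related problems}

A permutation with prescribed displacements is the same as a permutation matrix with prescribed diagonal sums. Deciding whether such a matrix exists is an NP-complete problem from discrete tomography \cite{brunetti}. The proof of Theorem~\ref{t:main} constructs an instance of it before any votes are introduced. Under ETH, parts (a) and (c) of Corollary~\ref{c:eth} therefore hold for this problem too, with $m$ the order of the matrix and $k$ the number of nonzero diagonal sums.

Our elections contain many ties. At the other extreme all gaps are distinct, a case which Nordh conjectured to be polynomial (see \cite{dknw}). Li, Liu and Yao \cite{lly} recently proved a fractional version of the corresponding conjecture on diagonal sums. Our reduction says nothing about this case.

\section{Conclusions}

We have strengthened the NP-hardness of Borda manipulation by two voters to a quantitative lower bound that needs only three other voters. Under ETH, and for regular bounds $k$ on the number of distinct scores from $\omega(\log\log m)$ to $m^{1/2-\varepsilon}$, the exponent of $m$ must be $\Omega(k/(\log k+\log\log m))$. A randomized algorithm achieves the exponent $O(k)$.

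Two questions remain. The first is whether the logarithmic factor can be removed. For $w\ge\log N$ and the least admissible $m$, our scores and their multiplicities take $O(N\log N)$ bits. This is the length of the formula itself, so a better reduction of the same kind would have to compress the formula. The second is the complexity in terms of $m$ alone, which under ETH now lies between $2^{m^{1/2-o(1)}}$ and $2^{O(m)}$.

\section*{Appendix: Constructing three votes with given gaps}

Betzler, Niedermeier and Woeginger \cite{bnw} showed that three non-manipulators suffice for hardness. We need a construction that also controls the number of candidates and the number of distinct scores.

\begin{lemma}\label{l:votes}
Let $g_1,\ldots,g_U$ be a Permutation Sum instance with $U\ge2$ and $k$ distinct values, and let $m\ge11U$. In time polynomial in $m$ we can construct an election with $m$ candidates, three non-manipulators and $O(k)$ distinct scores, in which two manipulators can make $d$ win iff the instance has a solution.
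\end{lemma}
\myproof
Consider the triples
\[
(i,\ i+t,\ -2i-t)\quad(-t\le i\le0),\qquad(i,\ i-t-1,\ t+1-2i)\quad(1\le i\le t).
\]
Each sums to zero, and each coordinate runs through $-t,\ldots,t$. So suppose that a group of candidates of odd size is allotted an interval of scores of that length in each of three votes. We can then give every member the same total, namely the sum of the three midpoints.

The candidates are $d$, one \emph{main} candidate for each $g_i$, and $m-U-1$ \emph{dummies}. We allot scores as follows, where all ranges include their endpoints.
\begin{center}
\small
\begin{tabular}{l|c|c|c|c}
 & number & vote 1 & vote 2 & vote 3\\ \hline
$d$ & $1$ & $0$ & $0$ & $m-2U-2$\\
main & $U$ & among the top $4U$ & the top $U$ & the top $U$\\
dummies I & $3U$ & rest of the top $4U$ & $1$ to $3U$ & $0$ to $3U-1$\\
dummies II & $U+1$ & $1$ to $U+1$ & $3U+1$ to $4U+1$ & $m-2U-1$ to $m-U-1$\\
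dummies III & $m-5U-2$ & $U+2$ to $m-4U-1$ & $4U+2$ to $m-U-1$ & $3U$ to $m-2U-3$
\end{tabular}
\end{center}

Place the main candidates at the positions in $[U]$ in order of nonincreasing $g_i$. Cut this list into at most $2k$ consecutive groups of odd size, each with a common value. Consider a group with value $g$, size $2t+1$ and middle position $p$. We allot it the interval with midpoint $m-2U-2-g+2p$ in vote 1, and the interval with midpoint $m-1-p$ in votes 2 and 3.

In votes 2 and 3, these intervals partition the top $U$ scores. In vote 1 they lie among the top $4U$ scores, since $0\le g\le2U-2$ and $t\le p\le U-1-t$. They are disjoint there, since the midpoints of consecutive groups increase by at least the sum of their sizes. The main candidate for $g_i$ has score $3m-2U-4-g_i$. As $s(d)+2(m-1)=3m-2U-4$, its gap is $g_i$.

The scores left for dummies I in vote 1 form at most $2k+1$ intervals. We cut each into at most two intervals of odd length, and cut their ranges in votes 2 and 3 into intervals of the same lengths. Dummies II form one group, and so do dummies III. If either group has even size, we first split off one member and give it the lowest score of the range in each vote. There are $O(k)$ groups in all, and hence $O(k)$ distinct scores.

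Dummies I and II score at most $m+6U$, and dummies III score at most $(3m+U+2)/2$. As $m\ge11U$ and $U\ge2$, both bounds are at most $2m-3U-2$. Every dummy therefore has gap at least $m+U-2$.

Suppose $\sigma$ and $\pi$ solve the instance. The manipulators rank $d$ first and give the main candidates the scores $\sigma(i)$ and $\pi(i)$. They give the dummies the scores $U,\ldots,m-2$ in opposite orders. Each dummy gains $m+U-2$, so $d$ wins.

Conversely, in a successful manipulation the main candidates together gain at most $\sum_ig_i=U(U-1)$. Each vote gives them at least $U(U-1)/2$, with equality only if it gives them the scores in $[U]$. So both votes do this, and each main candidate gains exactly its gap. This solves the instance.
\myqed

\end{document}
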